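# Quantum surrogates for classical learning models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum re-uploading model outputs a truncated Fourier series, so it can be replaced by a classical surrogate with freely chosen Fourier coefficients. We ask for the reverse replacement: how well can a quantum model imitate a classical Fourier model if qubits and trainable gates are free, but each of the $d$ features is uploaded $K$ times and each prediction averages $n$ shots? For targets of bandwidth $L\ll K$ with a sign-symmetric power spectrum and random phases, we find an asymptotically sharp answer. The best quantum model captures the frequencies in the Euclidean ball of radius $(K/\pi)\sqrt{2\log n}$ and misses the rest. For log-concave product spectra, we also determine the exact exponent of the single-shot performance for all $K\ge L$. It is the top eigenvalue of a small band matrix. Parallel encodings attain both limits. Imitating all classical surrogates with polynomially many shots thus takes of order $L\sqrt{d/\log d}$ uploads per feature, although $L$ uploads already provide every frequency.

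---

Variational quantum learning models with repeated data encoding [1] output Fourier series whose frequencies are fixed by the encoding gates [2]. Schreiber, Eisert and Meyer used this to construct *classical surrogates* and proposed to train these directly as a benchmark [3]. In their experiments, deeper trainable blocks made the quantum model behave more like its surrogate. They therefore described the surrogate as an idealized limit of the quantum model and questioned whether an expressive quantum model keeps an inductive bias of its own.

In this work, we determine how close that limit comes to the surrogate. We allow arbitrary trainable unitaries, ancillas and observables, and charge only for data uploads and shots. A bias remains, and for generic targets it takes the form of a Euclidean low-pass filter. For fixed $K$ and polynomially many shots, its pass band is an exponentially small part of the cube of accessible frequencies.

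Earlier work addresses neighboring questions. In one variable, quantum signal processing realizes all bounded trigonometric polynomials [4]. In several variables, Jing *et al.* attain minimal query counts with a normalization given by the $\ell_1$-norm of the coefficients [5], and fixed query schedules have semidefinite characterizations [5, 6]. Wang *et al.* show that exact synthesis of a polynomial of total degree $D$ at twice its supremum norm costs $\Theta(dD)$ queries in the worst case [7]. For their hard instances this is a constant overhead per variable, and the factor $d$ disappears at constant error. Total degree and total query count are also separated for Boolean inputs [8, 9].

Decay of high frequencies is known for random trainable gates [10, 11] and for a first upload acting on a product state [12]. The effect of shot noise on a fixed feature map is analyzed in Ref. [13]. Our bounds concern the best of all circuits, chosen with full knowledge of the target. They hold at constant mean-square error and have matching constants in the exponent.

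*Quantum surrogates.* Inputs $x$ are uniform on $[0,2\pi)^d$, and we write $\langle f,g\rangle=\mathbb E_x[f(x)g(x)]$ and $\|f\|^2=\langle f,f\rangle$. A classical model of *bandwidth* $L\ge1$ is a real function
$$g(x)=\sum_{\omega\in\Omega_L}c_\omega e^{-i\omega\cdot x},\qquad \Omega_L=\{-L,\dots,L\}^d,\tag{1}$$
normalized to $\|g\|=1$. Its *power spectrum* is $p(\omega)=|c_\omega|^2$.

A quantum model prepares a state $\psi(x)$, measures an observable $M$, and has output $f(x)=\langle\psi(x)|M|\psi(x)\rangle$. As in Ref. [3], a prediction is the sample mean $\hat f(x)$ of $n$ shots. With $\nu^2=\mathbb E_x\langle\psi(x)|M^2|\psi(x)\rangle\le\|M\|^2$, its loss is
$$\mathbb E\big[(\hat f-g)^2\big]=\|f-g\|^2+\frac{\nu^2-\|f\|^2}{n}.\tag{2}$$
Always predicting zero gives loss $1$.

**Definition 1 (Quantum surrogate).** *A quantum model is an $n$-shot quantum surrogate of $g$ if its loss is at most $1/2$.*

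This is much weaker than the uniform approximation required of classical surrogates, which makes impossibility results stronger.

*Variational re-uploading models.* We use the models of Ref. [3], written gate by gate as
$$\psi(x)=W_Ne^{-ix_{i_N}H_N}\cdots W_1e^{-ix_{i_1}H_1}W_0|0\rangle.\tag{3}$$
The $W_j$ are arbitrary unitaries on any number of qubits. The $H_j$ have integer eigenvalue differences, so up to a global phase their spectra lie in $\{0,\dots,w_j\}$ for integers $w_j\ge1$. The model has *bandwidth* $K$ if the $w_j$ belonging to each feature sum to at most $K$. An example is a circuit with $K$ Pauli rotations per feature. The classical surrogate of such a model has bandwidth $K$. We denote by $\mathcal L_{K,n}(g)$ the infimum of the loss (2) over all models of bandwidth $K$ and all observables.

*Fourier-based quantum surrogates.* Our constructions use a single encoding block with $K$ parallel Pauli rotations per feature. For a positive unit vector $(\phi_0,\dots,\phi_K)$, such a *parallel model* can prepare
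$$\psi(x)=\sum_{k\in\{0,\dots,K\}^d}\Phi_k\,e^{-ik\cdot x}|k\rangle,\qquad \Phi_k=\prod_{i=1}^d\phi_{k_i}.\tag{4}$$
Given coefficients with $b_{-\omega}=\overline{b_\omega}$, we measure the observable
$$M_{lk}=\frac{\min(\Phi_k,\Phi_l)}{\max(\Phi_k,\Phi_l)}\;b_{k-l}.\tag{5}$$
This is a simplified form of Personick's least-squares estimator [14].

Special targets admit much better circuits. A single cosine of any frequency in $\Omega_K$, for example, is obtained from a GHZ-type state with constant shot noise. To describe generic targets, we fix the power spectrum and draw *random phases*. That is, $c_\omega=\sqrt{p(\omega)}\,\xi_\omega$, where $\xi_0$ is a uniform sign and the other $\xi_\omega$ are uniform on the unit circle, all independent except that $\xi_{-\omega}=\overline{\xi_\omega}$.

We call $p$ *sign-symmetric* if it is invariant under changing the sign of any one coordinate. All radial spectra are sign-symmetric. So is the *flat* spectrum $p=(2L+1)^{-d}$, which treats all coefficients of the surrogate alike.

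*Results.* Throughout, $\delta\in(0,1)$ is a failure probability and
$$u=5d\log(2K+1)+\log(1/\delta),\qquad \kappa=12\,dK\sqrt u .$$
Let $\tau(R)=\sum_{|\omega|>R}p(\omega)$ be the weight of the target outside the Euclidean ball of radius $R$.

**Theorem 1 (Euclidean cut-off).** *Let $0<\epsilon<1$, $K\ge 8L/\epsilon$, $R\ge0$ and $\beta=\pi^2R^2/(2K^2)$.*

*(a) For every $g$ of bandwidth $L$ and every $n$, a parallel model achieves*
$$\mathcal L_{K,n}(g)\le\tau(R)+\frac{e^{1/\epsilon}\,e^{(1+\epsilon)\beta}}{n}.$$

*(b) If $g$ has a sign-symmetric power spectrum and random phases, then with probability at least $1-\delta$, for all $n$,*
$$\mathcal L_{K,n}(g)\ge\tau(R)-4\kappa\sqrt{\frac{n}{e^{(1-\epsilon)\beta}}}.$$

*Proof.* See Appendix C. Part (a) uses Eqs. (4) and (5) with the sine state of phase estimation [15]. Part (b) rests on an adversary argument developed in Appendix A. ∎

To read the theorem, set
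$$R_n=\frac K\pi\sqrt{2\log n}.$$
For fixed $\epsilon\le1/2$ and $\delta$, and $\log n\gg\log(dK)$, the two parts give
$$\tau\big((1+\epsilon)R_n\big)-o(1)\;\le\;\mathcal L_{K,n}(g)\;\le\;\tau\big((1-\epsilon)R_n\big)+o(1).$$
The optimal loss is thus the weight of the target outside a ball. Let $n_K(g)$ be the least $n$ for which $g$ has an $n$-shot quantum surrogate of bandwidth $K$.

**Corollary 1.** *Let $d\to\infty$.*

*(a) If $K/L\to\infty$ and $dL^2/K^2\gg\log(dK)$, then over all $g$ of bandwidth $L$,*
$$\max_g\,\log n_K(g)=(1+o(1))\,\frac{\pi^2dL^2}{2K^2}.$$
*For the flat spectrum with random phases, with probability tending to one,*
$$\log n_K(g)=(1+o(1))\,\frac{\pi^2dL(L+1)}{6K^2}.$$

*(b) If $L\le d^{O(1)}$, then in both cases $n_K(g)$ is polynomially bounded in $d$ if and only if $K=\Omega\big(L\sqrt{d/\log d}\big)$.*

Theorem 1 requires $K\gg L$, whereas a model and its own surrogate have $K=L$. The next result covers every $K\ge L$.

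**Theorem 2 (Exact exponent).** *Let $K\ge L$ and $p(\omega)=\prod_iq(\omega_i)$, where $q$ is an even, log-concave probability distribution with support $\{-L,\dots,L\}$. Let $\lambda$ be the largest eigenvalue of $Q=[q(l-k)]_{k,l=0}^K$.*

*(a) For every choice of phases, a parallel model achieves*
$$1-\mathcal L_{K,1}(g)\ge\frac{\lambda^d}{15\sqrt d}.$$

*(b) For random phases, with probability at least $1-\delta$, for all $n$,*
$$1-\mathcal L_{K,n}(g)\le n\,\kappa^2\lambda^d .$$

*Proof.* See Appendix C. The adversary argument involves a family of rectangular band matrices, and a correlation inequality shows that none has a larger norm than $Q$. ∎

One shot therefore explains a fraction $\lambda^d$ of the target, up to factors polynomial in $d$ and $K$. Interleaving uploads with trainable gates does not improve this exponent. For the flat spectrum,
$$\lambda=\frac{L+1}{2L+1}\quad\text{if }K=L,\qquad\qquad \lambda=\frac13\Big(1+2\cos\frac{\pi}{K+2}\Big)\quad\text{if }L=1 .$$
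To imitate a typical member of its own surrogate class, a quantum model thus needs at least $\big(2-\frac1{L+1}\big)^d/(2\kappa^2)$ shots per prediction, whatever its depth.

The obstruction also applies to sparse classical models, such as the random Fourier features [16] used as surrogates in Ref. [17].

**Proposition 1.** *Let $K\ge L$ and $g(x)=\sqrt{2/m}\sum_{j=1}^m\cos(\omega_j\cdot x+\vartheta_j)$, with independent uniform $\omega_j\in\Omega_L$ and $\vartheta_j\in[0,2\pi)$. Let $\lambda$ belong to the flat spectrum. With probability at least $1-2\delta-m^2(2L+1)^{-d}$, we have $\|g\|=1$ and, for all $n$,*
$$1-\mathcal L_{K,n}(g)\le n\,\kappa^2\Big(2\lambda^d+\frac um\Big).$$

The proof is in Appendix D. A circuit that evaluates one randomly chosen cosine per shot reproduces $g$ with $\nu^2\le2m$, so $4m$ shots suffice. For $m\le\lambda^{-d}$, no circuit improves on this by more than a factor polynomial in $d$ and $K$.

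*Conclusion.* At a finite number of shots, increasing the expressivity of a re-uploading model does not turn it into its classical surrogate. On generic targets, it acts at best as a low-pass filter whose radius grows linearly with the number of uploads and as $\sqrt{\log n}$ with the number of shots.

These are statements about high dimension: the factor $\kappa$ makes the lower bounds uninformative for the small experiments of Ref. [3]. They concern expectation values estimated by sample means. Classical pre-processing of $x$ or nonlinear processing across shots defines a different model class. Our constructions do not control the number of trainable gates. It remains open how the cut-off changes for non-uniform inputs, and which structured targets escape it.

## Appendix A: Correlation with a random Fourier series

We track a progress measure through the circuit, as in the adversary method [18], and describe the input in the Fourier basis, as for compressed oracles [19]. The correlation $\langle f,g\rangle$ is then a quadratic form in the matrix $[c_{l-k}]$. For random Boolean functions, Ref. [20] bounds such a form by the norm of the matrix. This gives nothing here once $K\ge2L$, because the matrix then has a column of norm $\|g\|$. We instead split it into a part with light columns and a part with light rows.

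In this appendix, $p\ge0$ is any even function supported on $\Omega_L$, not necessarily normalized, and $g$ is the corresponding series with random phases. For $t\in\{0,\dots,K\}^d$, set
$$I_t=\prod_i\{0,\dots,t_i\},\qquad J_t=\prod_i\{t_i-K,\dots,K\},\qquad P_t=[p(l-k)]_{l\in J_t,\,k\in I_t}.$$

**Definition 2.** *A $\Lambda$-splitting of a nonnegative matrix is a set $S$ of positions such that in each column the entries inside $S$ sum to at most $\Lambda$, and in each row the entries outside $S$ sum to at most $\Lambda$.*

**Proposition 2.** *Suppose that every $P_t$ has a $\Lambda$-splitting, with $\Lambda>0$. With probability at least $1-\delta$, all models of bandwidth $K$ simultaneously satisfy*
$$|\langle f,g\rangle|\le\kappa\sqrt\Lambda\;\nu .$$

Splittings are supplied by the standard peeling argument for graph degeneracy.

**Lemma 1.** *A nonnegative matrix of operator norm at most $\Lambda$ has a $\Lambda$-splitting.*

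*Proof.* The entries of any nonempty $a\times b$ submatrix sum to at most $\Lambda\sqrt{ab}\le\Lambda\max(a,b)$. Hence one of its rows or columns sums to at most $\Lambda$. Starting from the full matrix, remove such lines one at a time until no entries remain. Put a position in $S$ exactly if it is removed as part of a column. ∎

We also need a matrix concentration bound.

**Theorem 3 (Theorem 1.5 of Ref. [21]).** *Let $Y_j$ be fixed $a\times b$ matrices with $\|\sum_jY_jY_j^\dagger\|\le v$ and $\|\sum_jY_j^\dagger Y_j\|\le v$. For independent uniform signs $\varepsilon_j$,*
$$\mathbb P\Big[\big\|\textstyle\sum_j\varepsilon_jY_j\big\|\ge y\Big]\le(a+b)\,e^{-y^2/(2v)}.$$

**Lemma 2.** *Let $I,J\subset\mathbb Z^d$ be finite and $X=[h_{lk}c_{l-k}]_{l\in J,k\in I}$, with real $h_{lk}$ that do not depend on the phases. If all row and column sums of $[h_{lk}^2\,p(l-k)]$ are at most $\sigma^2>0$, then*
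$$\mathbb P\big[\|X\|\ge2\sigma\sqrt u\big]\le(|I|+|J|)\,e^{-u}.$$

*Proof.* Write $X=\sum_\omega\xi_\omega A_\omega$, where $A_\omega$ is supported on the positions with $l-k=\omega$. Each $A_\omega$ has at most one nonzero entry per row and column. Thus $\sum_\omega A_\omega A_\omega^\dagger$ and $\sum_\omega A_\omega^\dagger A_\omega$ are diagonal, with the given row and column sums as entries.

Set $Y_0=\xi_0A_0$, and $Y_\omega=\xi_\omega A_\omega+\overline{\xi_\omega}A_{-\omega}$ for one $\omega$ from each pair $\pm\omega\neq0$. Since $(A+B)(A+B)^\dagger\preceq2AA^\dagger+2BB^\dagger$, these matrices satisfy the hypothesis of Theorem 3 with $v=2\sigma^2$. They are independent and symmetrically distributed, so multiplying them by independent signs does not change the law of $X$. Apply Theorem 3 conditionally on $\xi$. ∎

*Proof of Proposition 2.* For a set $S$ of positions, let $G_S$ be the matrix with entries $c_{l-k}$ on $S$ and zeros elsewhere.

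*Step 1: Any two splittings give nearly the same matrix.* Let $S$ and $S'$ be $\Lambda$-splittings of the same submatrix of some $P_t$, chosen independently of the phases. The difference $G_{S'}-G_S$ has entries $\pm c_{l-k}$ on the symmetric difference of $S$ and $S'$. Each such position lies inside one of the two sets, so these positions have $p$-weight at most $2\Lambda$ in every column. Each also lies outside one of the two sets, so they have weight at most $2\Lambda$ in every row. By Lemma 2,
$$\|G_{S'}-G_S\|\le\eta:=2\sqrt{2\Lambda u},\tag{A1}$$
except with probability $2(2K+1)^de^{-u}$.

*Step 2: The comparisons we need.* Fix a $\Lambda$-splitting $S_t$ of each $P_t$, and let $B_t=G_{S_t}$.

Let $t'=t+we_i\in\{0,\dots,K\}^d$ with $w\ge1$, and let $0\le s\le w$. Then
$$I_t+se_i\subseteq I_{t'},\qquad J_{t'}-se_i\subseteq J_t .$$
Consider the submatrix of $P_t$ with rows $J_{t'}-se_i$ and columns $I_t$. Both $S_t$ and the translate $S_{t'}-(se_i,se_i)$ restrict to $\Lambda$-splittings of it. Let $V$ be the shift $|k\rangle\mapsto|k+e_i\rangle$, and let $\Gamma_s$ project onto these rows. On vectors supported in $I_t$, we have
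$$V^{-s}B_{t'}V^{s}=\Gamma_sB_t+\Delta_s,\tag{A2}$$
where $\Delta_s$ is a difference of the kind treated in Step 1.

For $\mathbf K=(K,\dots,K)$, the matrix $P_{\mathbf K}$ is square and symmetric. Hence $S^*=\{(l,k):(k,l)\notin S_{\mathbf K}\}$ is a second $\Lambda$-splitting of it. The Hermitian matrix $G=[c_{l-k}]_{l,k\in I_{\mathbf K}}$ satisfies
$$G=B_{\mathbf K}+G_{S^*}^\dagger=B_{\mathbf K}+B_{\mathbf K}^\dagger+\Delta_*^\dagger,\tag{A3}$$
where $\Delta_*=G_{S^*}-B_{\mathbf K}$ is again such a difference.

Counting $\Delta_*$ and all choices of $(t,i,w,s)$, there are at most $d(K+1)^{d+2}$ differences. Since
$$2d(K+1)^{d+2}(2K+1)^d\le(2K+1)^{5d},$$
all of them obey (A1) with probability at least $1-\delta$. This event does not refer to any circuit, and we assume it from now on.

*Step 3: One gate makes little progress.* Take a model (3). By appending gates with $H_j=0$, assume that the $w_j$ of each feature sum to exactly $K$. Then $N\le dK$.

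At any point of the circuit, let $t_i$ be the sum of the $w_j$ used so far for feature $i$. The current state has the form $\sum_{k\in I_t}e^{-ik\cdot x}v_k$. By Parseval's identity, $\Psi=\sum_k|k\rangle\otimes v_k$ is a unit vector. Our progress measure is $\|(B_t\otimes\mathbb 1)\Psi\|$. Initially it is the norm of the single column of $B_0$, which is at most $\sqrt\Lambda$.

Let the next encoding gate be $\sum_{s=0}^we^{-isx_i}\Pi_s$, with spectral projectors $\Pi_s$, and let $W$ be the unitary after it. The new vector is $\Psi'=\sum_s(V^s\otimes W\Pi_s)\Psi$. Using the orthogonality of the $\Pi_s$, then (A2) and the triangle inequality, we obtain
$$\begin{aligned}\|(B_{t'}\otimes\mathbb 1)\Psi'\|&=\Big(\sum_s\big\|(V^{-s}B_{t'}V^s\otimes\Pi_s)\Psi\big\|^2\Big)^{1/2}\\&\le\Big(\sum_s\|(B_t\otimes\Pi_s)\Psi\|^2\Big)^{1/2}+\eta\Big(\sum_s\|(\mathbb 1\otimes\Pi_s)\Psi\|^2\Big)^{1/2}\\&=\|(B_t\otimes\mathbb 1)\Psi\|+\eta .\end{aligned}$$
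The final vector therefore satisfies $\|(B_{\mathbf K}\otimes\mathbb 1)\Psi\|\le\sqrt\Lambda+dK\eta$.

*Step 4: The readout.* For the final vector, averaging over $x$ gives
$$\langle f,g\rangle=\sum_{k,l}c_{l-k}\langle v_l|M|v_k\rangle=\langle\Psi|G\otimes M|\Psi\rangle,\qquad \|(\mathbb 1\otimes M)\Psi\|=\nu .$$
Insert (A3) and apply the Cauchy–Schwarz inequality to each of the three terms. As $2\sqrt\Lambda\le\eta$,
$$|\langle f,g\rangle|\le\big(2\sqrt\Lambda+2dK\eta+\eta\big)\nu\le4dK\eta\,\nu\le\kappa\sqrt\Lambda\,\nu .\qquad∎$$

## Appendix B: Norms of the band matrices

By Lemma 1, we can apply Proposition 2 whenever we have a bound on all $\|P_t\|$.

**Lemma 3.** *Let $p\ge0$ be sign-symmetric and supported on $\Omega_L$, and let $\theta=\pi/(K+4L)$. For all $t$,*
$$\|P_t\|\le\sum_\omega p(\omega)\,e^{-\theta^2|\omega|^2/2}.$$

*Proof.* After deleting zero rows, $P_t$ is a submatrix of the symmetric matrix $P=[p(l-k)]_{l,k\in D}$, where $D=\{-L,\dots,K+L\}^d$. The function $\chi(k)=\prod_i\cos(\theta(k_i-K/2))$ is positive on $D$ and nonnegative on $D+\Omega_L$. Averaging over the signs of the $\omega_i$ gives, for $k\in D$,
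$$(P\chi)(k)\le\sum_\omega p(\omega)\chi(k+\omega)=\chi(k)\sum_\omega p(\omega)\prod_i\cos(\theta\omega_i).$$
By the Schur test, the last sum bounds $\|P\|$. Finally, $0\le\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$. ∎

This argument enlarges the box, which is too wasteful for an exact exponent. The four functions theorem avoids the loss. Below, $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, applied to all pairs in the case of sets.

**Theorem 4 (Ref. [22]).** *Let $\mu\ge0$ be a function on a finite box in $\mathbb Z^r$ with $\mu(z)\mu(z')\le\mu(z\vee z')\mu(z\wedge z')$ for all $z,z'$. Then all subsets $\mathcal A,\mathcal B$ satisfy $\mu(\mathcal A)\mu(\mathcal B)\le\mu(\mathcal A\vee\mathcal B)\mu(\mathcal A\wedge\mathcal B)$.*

**Lemma 4.** *In the setting of Theorem 2, $\|P_t\|\le\lambda^d$ for all $t$.*

*Proof.* Since $P_t$ is a tensor product, we may take $d=1$. Write $I=\{0,\dots,t\}$ and $J=\{t-K,\dots,K\}$. For all integers $a,a',b,b'$,
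$$q(b-a)\,q(b'-a')\le q\big((b\vee b')-(a\vee a')\big)\;q\big((b\wedge b')-(a\wedge a')\big).$$
Indeed, this is an equality unless the two pairs are oppositely ordered. In that case, the two arguments on the right lie between those on the left and have the same sum, so log-concavity applies.

It follows that the weight of closed walks,
$$\mu(z)=\prod_{j=1}^{2r}q(z_{j+1}-z_j),\qquad z\in J^{2r},\quad z_{2r+1}=z_1,$$
satisfies the hypothesis of Theorem 4. Take $\mathcal A=(I\times J)^r$ and $\mathcal B=(J\times I)^r$. Both have weight $\operatorname{tr}[(P_t^{\mathsf T}P_t)^r]$. Moreover,
$$\mathcal A\vee\mathcal B\subseteq\{0,\dots,K\}^{2r},\qquad\mathcal A\wedge\mathcal B\subseteq\{t-K,\dots,t\}^{2r}.$$
Each of these two boxes has weight $\operatorname{tr}[Q^{2r}]$. As $\lambda$ is the spectral radius of the nonnegative matrix $Q$,
$$\|P_t\|^{2r}\le\operatorname{tr}[(P_t^{\mathsf T}P_t)^r]\le\operatorname{tr}[Q^{2r}]\le(K+1)\lambda^{2r}.$$
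Take roots and let $r\to\infty$. ∎

## Appendix C: Guarantees for the optimal loss

We first compute the output and the noise of the parallel model.

**Lemma 5.** *Let $Z_\omega=\sum_{k-l=\omega}\min(\Phi_k,\Phi_l)^2$. The model given by Eqs. (4) and (5) satisfies*
$$f(x)=\sum_\omega Z_\omega b_\omega e^{-i\omega\cdot x},\qquad\nu^2\le\sum_\omega Z_\omega|b_\omega|^2 .$$

*Proof.* We have $f(x)=\sum_{k,l}\Phi_l\Phi_kM_{lk}e^{-i(k-l)\cdot x}$ and $\Phi_l\Phi_kM_{lk}=\min(\Phi_k,\Phi_l)^2b_{k-l}$. Also, $\nu^2=\sum_{k,l}\Phi_k^2|M_{lk}|^2$ and $\Phi_k|M_{lk}|\le\min(\Phi_k,\Phi_l)|b_{k-l}|$. ∎

Both constructions use the identity
$$\min(\Phi_k,\Phi_l)^2=\Phi_k\Phi_l\,e^{-|Y_1+\dots+Y_d|},\qquad Y_i=\log(\phi_{k_i}/\phi_{l_i}).\tag{C1}$$
They also use that a symmetric random variable $Y$ obeys
$$\mathbb E[Y^2]\le2\,\mathbb E[\cosh Y-1]=2\big(\mathbb E[e^Y]-1\big).\tag{C2}$$

*Proof of Theorem 1(a).* Let $\theta_0=\pi/(K+2)$ and $\phi_k=\sqrt{2/(K+2)}\,\sin(\theta_0(k+1))$. For $|a|\le L$, put $\rho_a=\sum_{k-l=a}\phi_k\phi_l$, with $k,l\in\{0,\dots,K\}$.

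The sine formula satisfies $\phi_{k+a}+\phi_{k-a}=2\cos(\theta_0a)\phi_k$ on all integers. It is nonpositive at the points outside $\{0,\dots,K\}$ within distance $L$ of this set. Multiplying by $\phi_k$ and summing over $0\le k\le K$ therefore gives $\rho_a\ge\cos(\theta_0a)>0$.

Fix $\omega\in\Omega_L$ with $|\omega|\le R$. Independently for each $i$, draw $(k_i,l_i)$ with $k_i-l_i=\omega_i$ with probability $\phi_{k_i}\phi_{l_i}/\rho_{\omega_i}$. The reflection $(k_i,l_i)\mapsto(K-l_i,K-k_i)$ shows that $Y_i$ is symmetric, and $\mathbb E[e^{Y_i}]\le1/\rho_{\omega_i}$. Put $s=\sum_i(1/\rho_{\omega_i}-1)$. By (C2), $\mathbb E|\sum_iY_i|\le\sqrt{2s}$. Then (C1) and Jensen's inequality yield
$$Z_\omega\ge e^{-\sqrt{2s}}\prod_i\rho_{\omega_i}\ge e^{-s-\sqrt{2s}}\ge e^{-(1+\epsilon/2)s-1/\epsilon}.$$
For $y=\theta_0|\omega_i|\le\pi\epsilon/8$, we have
$$\sec y-1\le\frac{y^2/2}{1-y^2/2}\le\Big(1+\frac\epsilon3\Big)\frac{y^2}2 .$$
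Hence $s\le(1+\epsilon/3)\beta$, and so $1/Z_\omega\le e^{1/\epsilon}e^{(1+\epsilon)\beta}$.

Choose $b_\omega=c_\omega/Z_\omega$ for these $\omega$, and $b_\omega=0$ otherwise. By Lemma 5, $f$ is exactly the truncation of $g$ to the ball, and $\nu^2\le e^{1/\epsilon}e^{(1+\epsilon)\beta}$. Insert this into Eq. (2). ∎

*Proof of Theorem 1(b).* Let $g_>$ be the part of $g$ with $|\omega|>R$. Its power spectrum is sign-symmetric and has total weight $\tau(R)\le1$. Since $(1+4L/K)^{-2}\ge1-\epsilon$, Lemmas 3 and 1 let us apply Proposition 2 to $g_>$ with $\Lambda=e^{-(1-\epsilon)\beta}$.

Consider any model. If its loss exceeds $1$, there is nothing to prove. Otherwise, the triangle inequality gives $\mathbb E[\hat f^2]\le4$. As $\mathbb E[\hat f^2]=(1-1/n)\|f\|^2+\nu^2/n$, we get $\nu\le2\sqrt n$. Projecting $f-g$ onto the frequencies with $|\omega|>R$ shows that the loss is at least
$$\|f-g\|^2\ge\|g_>\|^2-2\langle f,g_>\rangle\ge\tau(R)-4\kappa\sqrt{n\Lambda}.\qquad∎$$

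*Proof of Theorem 2(a).* The matrix $Q$ is irreducible. Let $\phi$ be its positive unit eigenvector, and choose $b_\omega=c_\omega$. With $z=\sum_\omega p(\omega)Z_\omega$, Lemma 5 gives $\langle f,g\rangle=z$ and $\nu^2\le z$. The single-shot loss is therefore $1-2\langle f,g\rangle+\nu^2\le1-z$.

Draw the pairs $(k_i,l_i)$ independently with probability $\phi_{k_i}q(k_i-l_i)\phi_{l_i}/\lambda$. By (C1),
$$z=\lambda^d\,\mathbb E\big[e^{-|Y_1+\dots+Y_d|}\big].$$
Exchanging $k_i$ and $l_i$ shows that $Y_i$ is symmetric, and $\mathbb E[e^{Y_i}]\le1/\lambda$.

Being even and unimodal, $q$ is a mixture of uniform distributions on centered intervals. Hence $\sum_a|a|q(a)\le(L+1)/2$. Testing $Q$ on the constant vector gives $\lambda\ge1-\sum_a|a|q(a)/(K+1)\ge1/2$. By (C2), $\mathbb E[Y_i^2]\le2$. The characteristic function $\varphi$ of $Y_i$ is thus real and satisfies $\varphi(\alpha)\ge1-\alpha^2$.

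For even $d$ we have $\varphi^d\ge0$, and so
$$\mathbb E\big[e^{-|Y_1+\dots+Y_d|}\big]=\int_{\mathbb R}\frac{\varphi(\alpha)^d\,\mathrm d\alpha}{\pi(1+\alpha^2)}\ge\frac2{3\pi}\int_{-1/\sqrt d}^{1/\sqrt d}(1-d\alpha^2)\,\mathrm d\alpha=\frac{8}{9\pi\sqrt d}.$$
For odd $d$, splitting off $Y_d$ costs at most the factor $\mathbb E[e^{-|Y_d|}]\ge e^{-\sqrt2}$. In both cases $z\ge\lambda^d/(15\sqrt d)$. ∎

*Proof of Theorem 2(b).* By Lemmas 4 and 1, Proposition 2 applies with $\Lambda=\lambda^d$. By Eq. (2), the loss of any model is then at least
$$1-2\langle f,g\rangle+\frac{\nu^2}n\ge1-2\kappa\lambda^{d/2}\nu+\frac{\nu^2}n\ge1-n\kappa^2\lambda^d.\qquad∎$$

## Appendix D: Shot counts and random Fourier features

*Proof of Corollary 1.* Take $\delta=1/d$, so that $\log\kappa=O(\log(dK))$.

(a) Fix $\epsilon$. Theorem 1(a) with $R^2=dL^2$ has $\tau(R)=0$. For every $g$, it gives
$$\log n_K(g)\le(1+\epsilon)\frac{\pi^2dL^2}{2K^2}+O(1/\epsilon).\tag{D1}$$
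Conversely, if $\tau(R)\ge3/4$, then Theorem 1(b) forces
$$\log n_K(g)\ge(1-\epsilon)\frac{\pi^2R^2}{2K^2}-2\log(16\kappa)\tag{D2}$$
with probability at least $1-\delta$.

For the worst case, apply (D2) to the uniform spectrum on $\{-L,L\}^d$, with $R^2=(1-\epsilon)dL^2$.

Under the flat spectrum, the $\omega_i^2$ are independent, lie in $[0,L^2]$ and have mean $L(L+1)/3$. Set $R_\pm^2=(1\pm\epsilon)dL(L+1)/3$. Chebyshev's inequality gives $\tau(R_+)\to0$ and $\tau(R_-)\to1$, uniformly in $L$. Use $R_+$ in Theorem 1(a) and $R_-$ in (D2). Since $\epsilon$ was arbitrary, both claims follow.

(b) Take $\epsilon=1/2$. If $K=\Omega(L\sqrt{d/\log d})$, then (D1) is $O(\log d)$.

If $K=\lceil cL\sqrt{d/\log d}\,\rceil$ for a constant $c>0$, then (D2) for the flat spectrum gives $n_K(g)\ge d^{\,c'/c^2-C}$ for large $d$. Here $c'>0$ and $C$ do not depend on $c$. The same bound holds for all smaller $K$, because the model classes are nested. As $c$ can be arbitrarily small, no polynomial bound holds along a sequence with $K=o(L\sqrt{d/\log d})$. ∎

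*Proof of Proposition 1.* Let $p$ be the flat spectrum. Before sampling, fix $\lambda^d$-splittings $S_t$ of its matrices $P_t$, which exist by Lemmas 4 and 1. Each row or column condition in Definition 2 has the form $p(F)\le\lambda^d$ for a set $F$ of frequencies. There are at most $2(K+1)^d(2K+1)^d\le(2K+1)^{5d}$ such conditions in total.

Define the even empirical spectrum $\hat p$ by
$$\hat p(F)=\frac1m\sum_{j=1}^mX_j,\qquad X_j=\tfrac12\big(\mathbf 1[\omega_j\in F]+\mathbf 1[-\omega_j\in F]\big).$$
For each of the sets above, the $X_j\in[0,1]$ are independent with mean at most $\lambda^d$. Hence $\mathbb E[e^{X_j}]\le1+(e-1)\lambda^d\le e^{2\lambda^d}$, and Markov's inequality gives
$$\mathbb P\big[\hat p(F)\ge2\lambda^d+u/m\big]\le e^{-u}.$$
With probability at least $1-\delta$, all $S_t$ are therefore $\Lambda$-splittings for $\hat p$, with $\Lambda=2\lambda^d+u/m$.

Except with probability $m^2(2L+1)^{-d}$, the $2m$ vectors $\pm\omega_j$ are distinct. Conditionally on such frequencies, $g$ is a normalized series with power spectrum $\hat p$ and random phases. Apply Proposition 2, which fails with probability at most $\delta$, and conclude as in the proof of Theorem 2(b). ∎
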